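# Approximating the 2-norm k-hyperplane clustering problem without spatial branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well $k$-HC$_2$, the problem of fitting $k$ hyperplanes to points of $\mathbb R^n$ in squared Euclidean distance, can be approximated by a convex mixed-integer formulation whose only binary variables are the assignment variables. We answer the question for linear and second-order cone formulations of polynomial size in which each inequality involves at most $r$ data points. Up to polylogarithmic terms, the best factor is $1/n$ for $r=1$ and $1/\sqrt n$ for every fixed $r\ge2$. An explicit formulation with constraints on pairs of points attains $1/\sqrt n$. The multi-norm relaxation, despite its additional binary variables, attains only $O(1/n)$. Our impossibility results allow arbitrary auxiliary variables and arbitrary dependence of each inequality on its $r$ points. The $1/\sqrt n$ barrier already appears on Gaussian data.

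## 1 Introduction

The *$k$-Hyperplane Clustering* problem, $k$-HC$_2$, takes points $a_1,\dots,a_m\in\mathbb R^n$ and seeks $k$ hyperplanes minimizing the total squared Euclidean distance from the points to their nearest hyperplanes. It models tasks such as line detection and piecewise-affine fitting.

The problem is due to Bradley & Mangasarian (2000), and it is $\mathcal{NP}$-hard already in the plane (Megiddo & Tamir, 1982). Amaldi & Coniglio (2013) formulate it with binary assignment variables and the nonconvex constraints $\|w_j\|_2\ge1$ on the normals, which require spatial branching. Coniglio (2026) relaxes these constraints to $\|w_j\|_1\ge1$ or to $\|w_j\|_\infty\ge1/\sqrt n$. Each relaxation uses $kn$ further binary variables and retains at least $1/n$ of the optimal value. Imposing both gives the *multi-norm* relaxation. With more binary variables, general disjunctive schemes approximate nonconvex quadratic constraints to any accuracy (Dong & Luo, 2018).

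All these methods branch both on the assignment and on the normals. We ask how much of the second kind of branching can be replaced by continuous variables.

**Contributions.** We give a second-order cone formulation that branches only on the assignment and has factor $1/\sqrt n$ (Theorem 1). Each of its constraints involves at most two data points. Our main results show that two is the right number. Constraints on any fixed number of points improve the factor by at most a polylogarithmic term (Theorem 2). Constraints on single points cannot improve on $1/n$ by more than such a term (Theorem 3). Both barriers persist if polynomially many branches on the normals, fixed in advance, are allowed.

## 2 Preliminaries

We assume $n\ge2$ and write $[m]=\{1,\dots,m\}$. After scaling, the data $A=(a_1,\dots,a_m)$ lie in the unit ball, and only hyperplanes $\{a:w^\top a=\gamma\}$ with $\|w\|_2=1$ and $|\gamma|\le1$ are needed. We write $a_I=(a_i)_{i\in I}$ and $\mu(f)=\int f\,d\mu$. The letters $c,C$ without subscripts denote positive absolute constants.

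An *assignment* is a matrix $x\in\{0,1\}^{m\times k}$ with unit row sums. A *solution* is a tuple $\omega=(x,H_1,\dots,H_k)$ consisting of an assignment and $k$ hyperplanes. Its cost is
$$\operatorname{cost}_A(\omega)=\sum_{i,j}x_{ij}\,d_2(a_i,H_j)^2\le4m,$$
where $d_2$ is the Euclidean distance. The least cost is $\mathrm{OPT}(A)$.

For a cluster $S\subseteq[m]$ with centroid $\bar a$, let $\Sigma_S=\sum_{i\in S}(a_i-\bar a)(a_i-\bar a)^\top$. The best hyperplane for $S$ costs $\lambda_{\min}(\Sigma_S)$. Let $\|\cdot\|_{(p)}$ be the $p$-norm of the vector of eigenvalues, and define
$$\Phi_p(A)=\min_{S_1,\dots,S_k}\ \sum_{j=1}^k\frac1{\|\Sigma_{S_j}^{-1}\|_{(p)}}.$$
The minimum is over partitions of $[m]$, and a singular $\Sigma_{S_j}$ contributes $0$. Thus $\Phi_\infty=\mathrm{OPT}$ and $\Phi_p\ge n^{-1/p}\,\mathrm{OPT}$.

The known relaxations compare with these quantities as follows (all proofs are in the appendix):

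**Proposition 1.** *The relaxations with $\|w_j\|_1\ge1$ and with $\|w_j\|_\infty\ge1/\sqrt n$ each have value at most $\Phi_1(A)$. The multi-norm relaxation can have value at most $\frac2{n+\sqrt n}\mathrm{OPT}(A)$ with $\mathrm{OPT}(A)>0$.*

The second statement corrects Corollary 2 of Coniglio (2026), which asserts a factor $1/\sqrt n$ for the multi-norm relaxation. The argument there identifies the maximum of two point-to-hyperplane distances with the distance in the maximum of the two norms. This fails because the two nearest points need not coincide.

## 3 Approximating $k$-HC$_2$ using convex formulations

Fix $n,m,k$. A *convex formulation* of *size* $N$ and *order* $b$ associates with every $A$ a problem
$$\mathrm{LB}(A)=\inf_{x,y}\left\{\ell_A(x,y):\ \begin{array}{l}x\text{ is an assignment},\quad(x,y)\in L_A,\\ B_{A,\nu}(x,y)\succeq0\quad\forall\nu\in[N]\end{array}\right\}.$$
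Here $y$ is a real vector of any length, $\ell_A$ is an affine function, and $L_A$ is an affine subspace. Each $B_{A,\nu}$ is an affine map into the symmetric matrices of some order at most $b$.

Every solution $\omega$, with assignment $x$, must have a *lift* $y_A(\omega)$ such that $(x,y_A(\omega))$ is feasible and has objective value $\operatorname{cost}_A(\omega)$. Hence $\mathrm{LB}\le\mathrm{OPT}$. The formulation has *factor* $\rho$ if $\mathrm{LB}(A)\ge\rho\,\mathrm{OPT}(A)$ for all $A$.

**Definition 1.** For $r\ge1$, the formulation is *$r$-local* if, for each $\nu$, there are a set $I_\nu\subseteq[m]$ with $|I_\nu|\le r$ and a bounded Borel function $F_\nu$ such that
$$B_{A,\nu}(x,y_A(\omega))=F_\nu(\omega,a_{I_\nu})\qquad\text{for all }A\text{ and }\omega .$$

In words, the slack of an inequality at a true solution may depend on the assignment, on all the hyperplanes, and on $r$ data points. Equations are unrestricted and are not counted.

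Order $1$ gives linear constraints. Order $2$ gives convex quadratic and second-order cone constraints, because $\|z\|_2\le t$ splits into $z_l^2\le t\,t_l$, $t_l\ge0$ and $\sum_lt_l\le t$. This splitting preserves locality.

**Rationale.** A model written with quantifiers such as "for all $i$" or "for all $i,i'$", whose variables stand for functions of the hyperplanes and of the quantified points, is local. Big-$M$ constraints and McCormick envelopes with fixed bounds are examples. Some restriction is necessary for the question to be meaningful. Linear programs can simulate Boolean circuits (Valiant, 1982), so an unrestricted formulation could run an eigenvalue algorithm on each cluster.

**Novelty.** The closest impossibility results are those of Fawzi (2021) and Song & Parrilo (2021), who show that the semidefinite cone has no small approximation by cones of low order. Their approximations do not use the problem data, and Song & Parrilo point out that data-dependent ones might do better. Our inequalities are chosen after seeing $r$ data points, and we determine what this is worth for $k$-HC$_2$. Describing a formulation through its slacks follows the extended-formulation literature, e.g., Chan et al. (2016).

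### 3.1 Constraints on single points

Let $U_j\in\mathbb R^{n\times n}$ and $g_j\in\mathbb R^n$ stand for $w_jw_j^\top$ and $\gamma_jw_j$. Let $t_i$ stand for the squared distance from $a_i$ to its hyperplane. With $x$ ranging over assignments, consider
$$(k\text{-HC}_{\rm point})\qquad\min\left\{\sum_{i=1}^mt_i:\ \begin{array}{ll}\operatorname{tr}U_j=1&\forall j\\ t_i\ge\|U_ja_i-g_j\|_2^2-4(1-x_{ij})&\forall i,j\end{array}\right\}.$$
This trace normalization was used by Zhang & Lerman (2014) for recovering a single subspace.

### 3.2 Constraints on pairs of points

Let $\hat a_i=(a_i,-1)$. Let the symmetric matrix $W_j$ stand for $(w_j,\gamma_j)(w_j,\gamma_j)^\top$, and let $W_j^0$ be its leading $n\times n$ block. Consider
$$(k\text{-HC}_{\rm pair})\qquad\min\left\{\sum_{i=1}^mt_i:\ \begin{array}{ll}\operatorname{tr}W_j^0=1&\forall j\\ t_i\ge\hat a_i^\top W_j\hat a_i-4(1-x_{ij})&\forall i,j\\ \begin{pmatrix}\hat a_i^\top W_j\hat a_i&\hat a_i^\top W_j\hat a_{i'}\\ \hat a_i^\top W_j\hat a_{i'}&\hat a_{i'}^\top W_j\hat a_{i'}\end{pmatrix}\succeq0&\forall i,i',j\end{array}\right\}.$$
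Relaxing semidefiniteness to $2\times2$ minors goes back to Kim & Kojima (2003). Here the minors are taken along the data points rather than along the coordinate axes.

**Theorem 1.** *The formulation $(k\text{-HC}_{\rm point})$ is $1$-local, has order $2$ and size $O(kmn)$, and satisfies*
$$\mathrm{LB}\ge\Phi_1\ge\tfrac1n\mathrm{OPT}.$$
*The formulation $(k\text{-HC}_{\rm pair})$ is $2$-local, has order $2$ and size $O(km^2)$, and satisfies*
$$\mathrm{LB}\ge\Phi_2\ge\tfrac1{\sqrt n}\mathrm{OPT}.$$

By Proposition 1, both formulations dominate the 1-norm and $\infty$-norm relaxations on every instance. Replacing the minors by $W_j\succeq0$ gives the standard semidefinite description of $\lambda_{\min}$. The factor is then $1$, but the order is $n+1$.

## 4 Bounding the factor of local formulations

For a formulation of size $N$ and order $b$, put
$$q=\lceil10\,b\ln(bNm)\rceil .$$
Thus $q=O(\log n)$ for second-order cone formulations with $N$ and $m$ polynomial in $n$.

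We build cheap feasible points by averaging lifts against a *signed* measure. The next lemma says that it suffices for the measure to look nonnegative to an observer who knows only $r$ data points. Let $\Omega$ be the set of solutions with one fixed assignment.

**Lemma 1.** *Consider an $r$-local formulation with $m\ge\max\{n,240\}$. Let $A$ be random, and let $\mu_A$ be a signed measure on $\Omega$ with mass at least $1$ and total variation at most $m^2$. Suppose that, for every $I$ with $|I|\le r$, almost every value of $a_I$, and every Borel $f:\Omega\to[0,1]$,*
$$\Pr\big[\mu_A(f)<-m^2e^{-q}\ \big|\ a_I\big]\le m^3e^{-q}.\tag1$$
*Then $\mathrm{LB}(A)\le\max\{0,\mu_A(\operatorname{cost}_A)\}+1/n$ with probability at least $1-m^{-2}$.*

### 4.1 The general case

By *Gaussian data* we mean $a_i=g_i/\max\{\|g_i\|_2,2\sqrt n\}$, where the $g_i$ are independent standard Gaussian vectors. Except with probability $me^{-n/2}$, all denominators equal $2\sqrt n$.

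Take a cluster of $m_0>n$ points and pass a random hyperplane through the origin and $s$ of them. This is possible only for $s<n$. However, the distribution seen by an observer of $r$ points is nearly a polynomial of degree $r$ in $s$. We can therefore extrapolate to $s=m_0$, where the hyperplane appears to contain the whole cluster.

**Lemma 2.** *Let $A$ be Gaussian data with $m=km_0$, where $m_0\ge n>r$. Let $h\in[n]$, and let $c_0,\dots,c_{n-h}$ satisfy*
$$\sum_{s=0}^{n-h}c_s\,p(s)=p(m_0)\quad\text{for every polynomial $p$ of degree at most }r.\tag2$$
*Put $\Lambda=\sum_s|c_s|$ and $\varepsilon=1000q^2/\sqrt h$. If $k\varepsilon\le1/4$ and $2\Lambda\le m^2$, then an $r$-local formulation satisfies*
$$\mathrm{LB}(A)\le12k\varepsilon\Lambda\,\frac mn+\frac1n$$
*with probability at least $1-2m^{-2}$.*

Two choices of weights give our main result:

**Theorem 2.** *Consider any $r$-local formulation.*

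*(a) If $m=2kn$ and the data are Gaussian, then, with probability at least $1-1/n$,*
$$\mathrm{LB}(A)\le C_{k,r}\,\frac{q^2}{\sqrt n}\,\mathrm{OPT}(A),$$
*where $C_{k,r}$ depends only on $k$ and $r$.*

*(b) If $k\ge2$ and $m\ge k^2n$, the factor of the formulation is at most $Cr^5q^2/\sqrt n$.*

In particular, in the setting of (b) with $r,b$ fixed and $m$ polynomial in $n$, a constant factor requires size $\exp(\Omega(n^{1/4}))$.

### 4.2 The case $r=1$

The term $n^{-1/2}$ in Theorem 2 is the leading error made by the observer. When the observer knows a single point, this error can be cancelled on an instance made of two randomly rotated orthonormal systems.

**Theorem 3.** *If $k\ge2$ and $m\ge k^2n$, every $1$-local formulation has factor at most $Cq^3/n$.*

Theorems 1–3 together answer our question:

**Corollary 1.** *Let $k\ge2$ and $k^2n\le m\le n^{O(1)}$. The best factor $\rho_r$ of an $r$-local second-order cone formulation of polynomial size satisfies*
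$$\frac1n\le\rho_1\le O\!\left(\frac{\log^3n}n\right),\qquad\frac1{\sqrt n}\le\rho_r\le O\!\left(\frac{\log^2n}{\sqrt n}\right)\quad\text{for each fixed }r\ge2 .$$

### 4.3 Branching on the normals

Suppose the solutions are partitioned, independently of the data, into $T$ Borel classes. Each class has its own $r$-local formulation of size $N$ and order $b$, which needs to lift only the solutions in that class. Let $\mathrm{LB}$ be the least of the $T$ values.

**Proposition 2.** *Theorems 2 and 3 hold in this setting, with $T(N+1)$ in place of $N$ in the definition of $q$.*

The $\infty$-norm relaxation is of this form, with $r=1$ and $T=n^k$. For fixed $k$, adding polynomially many $1$-local linear or second-order cone inequalities to it therefore improves its factor by at most $O(\log^3n)$.

## 5 Concluding remarks

Among local second-order cone formulations, the worst-case factor of the polyhedral-norm relaxations can be reached without their binary variables. Coupling pairs of points gains a further $\sqrt n$, and coupling a larger fixed number gains almost nothing.

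Our factors concern the optimal value of the mixed-integer problem, so branching on the assignment remains necessary. We have not run experiments and make no claim about solution times. The exact logarithmic terms remain open, as does the power of cuts generated from an entire cluster.

## References

- E. Amaldi and S. Coniglio. A distance-based point-reassignment heuristic for the k-hyperplane clustering problem. *European J. Oper. Res.*, 2013.
- D. Bertsimas and R. Cory-Wright. On polyhedral and second-order cone decompositions of semidefinite optimization problems. *Oper. Res. Lett.*, 2020.
- P. Bradley and O. Mangasarian. k-plane clustering. *J. Global Optim.*, 2000.
- S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
- Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
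- S. Coniglio. Solving the 2-norm k-hyperplane clustering problem via multi-norm formulations. *ICLR*, 2026.
- H. Dong and Y. Luo. Compact disjunctive approximations to nonconvex quadratically constrained programs. arXiv:1811.08122, 2018.
- D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.
- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 2021.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.*, 2003.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011. arXiv:1009.3640.
- N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*, 1982.
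- C. Müller. *Spherical Harmonics*. Springer, 1966.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- D. Song and P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.
- L. Valiant. Reducibility by algebraic projections. *Enseign. Math.*, 1982.
- T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *J. Mach. Learn. Res.*, 2014.

## A Proofs of the results in the main text

We use Lemmas 4 and 5 of Appendix B and two published inequalities.

- *Markov's polynomial inequality.* If $p$ has degree at most $r$, then on an interval of length $L$ we have $\max|p'|\le(2r^2/L)\max|p|$.
- *The least eigenvalue of a Wishart matrix* (Chen & Dongarra, 2005; Halko et al., 2011, Proposition A.3). The scatter matrix $\Sigma$ of $m_0>n$ standard Gaussian vectors is Wishart with $m_0-1$ degrees of freedom, and
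$$\Pr\left[\lambda_{\min}(\Sigma)\le\frac{\delta^2(m_0-n)^2}{e^2m_0}\right]\le\delta^{m_0-n}\qquad(\delta>0).\tag3$$

### Proof of Proposition 1

For a fixed cluster, minimizing over $\gamma$ leaves $w^\top\Sigma w$. If $\Sigma$ is singular, both relaxations give $0$. Otherwise,
$$\min\{w^\top\Sigma w:v^\top w\ge1\}=1/(v^\top\Sigma^{-1}v).$$
The two norm constraints are the disjunctions of $v^\top w\ge1$ over $v\in\{\pm1\}^n$ and over $v\in\{\pm\sqrt n\,e_l\}$. In both families the average of $vv^\top$ is the identity. So some $v$ has $v^\top\Sigma^{-1}v\ge\operatorname{tr}\Sigma^{-1}$, which proves the first statement.

For the second, take $k=1$ and the points $\pm e_1,\dots,\pm e_n$. Then $\Sigma$ is twice the identity and $\mathrm{OPT}=2$. Let $w_1=n^{-1/2}$ and $w_l=(1-n^{-1/2})/(n-1)$ for $l\ge2$. This vector satisfies both norm constraints, and $\|w\|_2^2=2/(n+\sqrt n)$. $\square$

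### Proof of Theorem 1

The stated meanings of the variables define the lifts. They are feasible because squared distances are at most $4$. Locality and size follow by inspection.

Fix a feasible point and a cluster $S=S_j$, and drop the index $j$. All $t_i$ are nonnegative, so we may assume that $\Sigma=\Sigma_S$ is invertible.

In $(k\text{-HC}_{\rm point})$ we have $\sum_{i\in S}t_i\ge\sum_{i\in S}\|Ua_i-g\|_2^2\ge\|U\Sigma^{1/2}\|_F^2$. Hence
$$1=(\operatorname{tr}U)^2=\langle U\Sigma^{1/2},\Sigma^{-1/2}\rangle^2\le\operatorname{tr}(\Sigma^{-1})\sum_{i\in S}t_i .$$

In $(k\text{-HC}_{\rm pair})$, let $Z=(\hat a_i^\top W\hat a_{i'})_{i,i'\in S}$. Summing $Z_{ii'}^2\le Z_{ii}Z_{i'i'}$, as in Bertsimas & Cory-Wright (2020, Proposition 3), gives
$$\|Z\|_F\le\operatorname{tr}Z\le\sum_{i\in S}t_i.$$
Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, and let $D$ have rows $(a_i-\bar a)^\top$. Then $\Pi Z\Pi=DW^0D^\top$ and $D^\top D=\Sigma$. It follows that $\|\Sigma^{1/2}W^0\Sigma^{1/2}\|_F=\|\Pi Z\Pi\|_F\le\|Z\|_F$. Hence
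$$1=\operatorname{tr}W^0=\langle\Sigma^{1/2}W^0\Sigma^{1/2},\Sigma^{-1}\rangle\le\|\Sigma^{-1}\|_F\sum_{i\in S}t_i .$$
Summing over the clusters proves both bounds. $\square$

### Proof of Lemma 1

Put $\delta=1/(48bNmn)$, so that $m^2e^{-q}\le\delta$.

*I. Normalizing a slack.* Fix $\nu$, condition on $a_{I_\nu}$, and write $F(\omega)=F_\nu(\omega,a_{I_\nu})\succeq0$. A slack that vanishes on all of $\Omega$ can be ignored. Otherwise, restrict the matrices $F(\omega)$ to the span of their ranges, which has some dimension $b'\le b$.

Choose $\bar F\in\operatorname{conv}F(\Omega)$ whose determinant is at least half the supremum over this convex hull. Then $\bar F\succ0$, and $\bar F=\pi_\nu(F)$ for a finitely supported probability measure $\pi_\nu$. If $\lambda$ is the largest eigenvalue of $\bar F^{-1/2}F(\omega)\bar F^{-1/2}$, then
$$2\ge\frac{\det\big((1-1/b')\bar F+F(\omega)/b'\big)}{\det\bar F}\ge\frac\lambda{eb'} .$$
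So $\tilde F=\bar F^{-1/2}F\bar F^{-1/2}/(2eb)$ has all its eigenvalues in $[0,1]$.

*II. A net.* The unit sphere of $\mathbb R^{b'}$ has a $\delta/(2m^2)$-net with at most $(5m^2/\delta)^b\le(bNm^5)^b$ points. Apply (1) to $f=\xi^\top\tilde F\xi$ for each net point $\xi$. Since $\mu_A(\tilde F)$ has operator norm at most $m^2$, its least eigenvalue is then at least $-2\delta$. Thus
$$\mu_A(F)\succeq-4eb\delta\,\bar F.$$
This holds for all $\nu$ except with probability $N(bNm^5)^bm^3e^{-q}\le m^{-2}$.

*III. Repair.* Let $\mu'=\mu_A+12b\delta\sum_\nu\pi_\nu$. Each slack satisfies $\mu'(F)\succeq b\delta\bar F\succeq0$. Also, $\mu'(\operatorname{cost}_A)\le\mu_A(\operatorname{cost}_A)+1/n$, because costs are at most $4m$. Divide $\mu'$ by its mass, which is at least $1$.

The integral of the vector of all slacks and the cost against a signed measure of mass $1$ lies in the affine hull of its values. It is therefore a finite affine combination of those values. The same combination of the points $(x,y_A(\omega))$ has assignment $x$, lies in $L_A$, and satisfies every inequality. Its objective value is at most the claimed bound. $\square$

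### Proof of Lemma 2

Fix a partition into clusters $S_1,\dots,S_k$ of size $m_0$. We use only hyperplanes through the origin and describe them by unit normals $w_1,\dots,w_k$.

For $0\le s\le n-h$, define a probability measure $\mu_{s,j}$ as follows. Choose $J_j\subseteq S_j$ uniformly among the sets of size $s$, and then choose $w_j$ uniformly on the unit sphere of $a_{J_j}^\perp$. Put
$$\mu_s=\bigotimes_{j=1}^k\mu_{s,j},\qquad\varepsilon'=2k\varepsilon\le\tfrac12,\qquad\mu_A=\sum_s\big(c_s+2\varepsilon'|c_s|\big)\mu_s .$$
By (2), $\sum_sc_s=1$. So $\mu_A$ has mass at least $1$ and total variation at most $2\Lambda\le m^2$.

Fix $I$ with $|I|\le r$, condition on $a_I$, and fix $f$ with values in $[0,1]$. Define $\bar\mu_{s,j}$ and $\bar\mu_s$ as above, with $a_{J_j\cap I}^\perp$ in place of $a_{J_j}^\perp$. These measures depend only on $a_I$.

*I. One hyperplane.* Let $g:S^{n-1}\to[0,1]$ be fixed. For a fixed set $J_j$, the space $a_{J_j}^\perp$ is a uniformly random subspace of $a_{J_j\cap I}^\perp$, of dimension $n-s\ge h$. Apply Lemma 5, and average over $J_j$ using Minkowski's inequality. This gives $\mu_{s,j}(g)-\bar\mu_{s,j}(g)=R+R'$, where
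$$\|R\|_q\le340q^2h^{-1/2}\big(\bar\mu_{s,j}(g)+e^{-q}\big),\qquad\|R'\|_2\le q^2h^{-1/2}e^{-2q}.$$
We have $|R|\le e\|R\|_q$ and $|R'|\le e^q\|R'\|_2$ except with probability $2e^{-q}$. In that case,
$$|\mu_{s,j}(g)-\bar\mu_{s,j}(g)|\le\varepsilon\big(\bar\mu_{s,j}(g)+e^{-q}\big).$$

*II. All hyperplanes.* For $0\le j\le k$, let
$$T_j=e^{-q}+(\mu_{s,1}\otimes\dots\otimes\mu_{s,j}\otimes\bar\mu_{s,j+1}\otimes\dots\otimes\bar\mu_{s,k})(f).$$
Condition also on the points outside $S_j$, and integrate out all normals but $w_j$. Step I gives $|T_j-T_{j-1}|\le\varepsilon T_{j-1}$ except with probability $2e^{-q}$. Since $k\varepsilon\le1/4$, we obtain
$$|\mu_s(f)-\bar\mu_s(f)|\le\varepsilon'\big(\bar\mu_s(f)+e^{-q}\big)\quad\text{for all }s,\tag4$$
except with probability $2kne^{-q}\le m^3e^{-q}$.

*III. Extrapolation.* For $I'\subseteq I$, let $\psi(I')\ge0$ be the mean of $f$ when the $w_j$ are independent and uniform on the unit spheres of the spaces $a_{I'\cap S_j}^\perp$. Write $i_j=|I\cap S_j|$ and $i'_j=|I'\cap S_j|$, and let $(s)_i$ denote the falling factorial. Then
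$$\bar\mu_s(f)=\sum_{I'\subseteq I}\psi(I')\prod_{j=1}^k\frac{(s)_{i'_j}\,(m_0-s)_{i_j-i'_j}}{(m_0)_{i_j}} .$$
The right side is a polynomial in $s$ of degree at most $r$, and its value at $s=m_0$ is $\psi(I)$. By (2),
$$\sum_sc_s\bar\mu_s(f)=\psi(I).$$

By (4), $2\mu_s(f)\ge\bar\mu_s(f)-e^{-q}$. Therefore
$$\mu_A(f)\ge\psi(I)-\varepsilon'\sum_s|c_s|\big(\bar\mu_s(f)+e^{-q}\big)+\varepsilon'\sum_s|c_s|\big(\bar\mu_s(f)-e^{-q}\big)\ge-\Lambda e^{-q}.$$
This proves (1).

*IV. The cost.* For $i\in S_j$, take $I=\{i\}$ and $f=(a_i^\top w_j)^2$. Then $\psi(I)=0$ and $\bar\mu_s(f)\le1/n$. Since $e^{-q}\le1/n$, inequality (4) gives $\mu_s(f)\le2/n$ and $\mu_A(f)\le6\varepsilon'\Lambda/n$. This holds for all $i$ except with probability $m^4e^{-q}\le m^{-2}$. Sum over $i$ and apply Lemma 1. Its condition $m\ge240$ follows from $\varepsilon\le1/4$. $\square$

### A reduction to one hyperplane

**Lemma 3.** *Let $k\ge2$, $m\ge k^2n$ and $m_0\le2n$. An $r$-local formulation for $(n,m,k)$ yields one for $(n,m_0,1)$ with the same size, order and factor.*

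*Proof.* Fix distinct hyperplanes $H_2,\dots,H_k$ that meet the open unit ball and miss the origin. On each, fix $kn$ points of the ball, any $n$ of which are affinely independent. Repeat some of them to obtain $m-m_0$ auxiliary points. Given data $A$ with $m_0$ points, let $A_\tau$ consist of $\tau A$ and the auxiliary points.

We claim that some $\tau\in(0,1]$ satisfies $\mathrm{OPT}(A_\tau)=\tau^2\mathrm{OPT}(A)$ for all $A$. The inequality $\le$ is clear. If the claim fails, take optimal solutions of counterexamples with $\tau\to0$. Pass to a subsequence along which their hyperplanes converge.

The costs tend to $0$, so the limit hyperplanes cover the auxiliary points. For each $j\ge2$, one limit hyperplane contains $n$ of the chosen points of $H_j$, and hence equals $H_j$. Thus $k-1$ of the hyperplanes eventually stay away from the origin. All of $\tau A$ is then assigned to the remaining hyperplane, at cost at least $\tau^2\mathrm{OPT}(A)$. This is a contradiction.

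For such a $\tau$, take the formulation on $A_\tau$, fix the natural assignment, and divide the objective by $\tau^2$. Lift a hyperplane $H$ through the solution with hyperplanes $\tau H,H_2,\dots,H_k$. The auxiliary points and $\tau$ do not depend on $A$, so locality is preserved. The resulting value is at least $\mathrm{LB}(A_\tau)/\tau^2$, so the factor is preserved too. $\square$

### Proof of Theorem 2

*(a)* Since $\mathrm{LB}\le\mathrm{OPT}$, we may assume that $q^2/\sqrt n$ is small in terms of $k$ and $r$. Take $m_0=2n$ and $h=\lceil n/2\rceil$. Lagrange interpolation at the nodes $0,g,\dots,rg$, with $g=\lfloor n/(2r)\rfloor$, gives (2) with $\Lambda\le(r+1)(8r)^r$. By Lemma 2, $\mathrm{LB}(A)=O_{k,r}(q^2/\sqrt n)$.

Every assignment has a cluster with at least $2n$ points. Apply (3), with $\delta=e^{-3}k^{-2}$, to each of the at most $(ek)^{2n}$ subsets of size $2n$. After division by $4n$, this gives $\mathrm{OPT}(A)\ge c/k^4$. The total failure probability is at most $2m^{-2}+e^{-n}+me^{-n/2}\le1/n$.

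*(b)* We may assume that $r^5q^2/\sqrt n$ is below a small absolute constant. Put $h=\lfloor n/(8r^2)\rfloor$ and $m_0=n+h$. By Lemma 3, it suffices to treat $k=1$ and $m=m_0$. This does not increase $q$.

We obtain the weights by the argument of Nisan & Szegedy (1994). Let $p$ have degree at most $r$, and let $M=\max_{[0,m_0]}|p|$. Each point of $[0,m_0]$ is within $2h$ of $\{0,\dots,n-h\}$. Markov's polynomial inequality gives
$$M\le\max_s|p(s)|+\frac{4r^2h}{m_0}M\le\max_s|p(s)|+\frac M2 .$$
So $|p(m_0)|\le2\max_s|p(s)|$. By Hahn–Banach, (2) has a solution with $\Lambda\le2$.

Lemma 2 now gives $\mathrm{LB}(A)\le Crq^2/\sqrt n$. Inequality (3) with $\delta=1/2$ gives $\mathrm{OPT}(A)\ge c/r^4$. With positive probability both hold. $\square$

### Proof of Theorem 3

By Lemma 3, it suffices to treat $k=1$ and $m=2n$. Put
$$d=\lfloor n/2\rfloor,\qquad\varepsilon=140q^{3/2}/\sqrt d .$$
We may assume $\varepsilon\le1/10$, since otherwise the claim is trivial.

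*I. The instance.* Let $O$ be a uniformly random orthogonal map of $\mathbb R^d\times\mathbb R^d$. Take the two groups of points
$$\pm O(0,e_l)\qquad\text{and}\qquad\pm O(e_l,-e_l)/\sqrt2,\qquad l\in[d].$$
If $n$ is odd, add the points $\pm e_n$.

For a unit vector $(u,v)$, put $X=\|u\|_2^2-\|v\|_2^2$ and $Y=2u^\top v$. The pair $(X,Y)$ ranges over the unit disc. The hyperplane through the origin with normal $O(u,v)$ costs
$$2\|v\|_2^2+\|u-v\|_2^2=2-X-Y.$$
The centroid is the origin, so $\mathrm{OPT}=2-\sqrt2$.

Let $\sigma_{X,Y}$ be the probability measure on the unit vectors with given $(X,Y)$ that is invariant under simultaneous orthogonal maps of $u$ and $v$. The involution $(u,v)\mapsto(u+v,u-v)/\sqrt2$ exchanges $X$ with $Y$, and it exchanges the two groups of points before rotation.

*II. The measure.* Put $\tau=2\varepsilon$ and $z=\sqrt{1-\tau^2}$. Write $\delta_t$ for a unit point mass, and define signed measures on $\mathbb R$ by
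$$\eta=\tfrac12\big(1+\tfrac z\tau\big)\delta_\tau+\tfrac12\big(1-\tfrac z\tau\big)\delta_{-\tau},\qquad\zeta=(2z^2-z)\delta_{-1/2}+(1-4z^2)\delta_0+(2z^2+z)\delta_{1/2}.$$
The measure $\eta$ agrees with $\delta_z$ on polynomials of degree at most $1$, and its total variation is at most $1/\tau$. The measure $\zeta$ agrees with $\delta_z$ up to degree $2$. Its total variation is at most $7$, and its atoms have absolute value at most $3$.

Let $\chi$ be the counting measure on $\{0,\pm\tau,\pm\frac12\}$, and define a measure in the $(X,Y)$-plane by
$$\theta=\delta_z\otimes\eta+\eta\otimes(\delta_z-\zeta)+\zeta\otimes(\zeta-\eta)+16\varepsilon^2\,\chi\otimes\chi .\tag5$$
This measure is symmetric in $X$ and $Y$. It is supported on at most $29$ points of the disc, with six values of $X$. Its mass is $1+400\varepsilon^2$, and its total variation is at most $16/\tau+53\le m$.

Let $\mu_A$ be the image of $\int\sigma_{X,Y}\,d\theta$ under $O$, regarded as a measure on hyperplanes through the origin. Then
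$$\mu_A(\operatorname{cost}_A)=2(1-z)+800\varepsilon^2\le808\varepsilon^2 .$$
By Lemma 1, it remains to verify (1).

*III. Expansion.* Write $O=O_0\operatorname{diag}(\Delta,\mathrm{Id})$, with $O_0$ and $\Delta$ independent and uniform. The points of the first group depend only on $O_0$, and the points $\pm e_n$ are fixed. By the symmetry between the groups, it suffices to prove (1) conditionally on $O_0$.

Fix $f$ with values in $[0,1]$. For each of the six values of $X$, define a function on $S^{d-1}\times S^{d-1}$ by
$$f^X(u',v')=f\Big(O_0\big(\sqrt{(1+X)/2}\,u',\ \sqrt{(1-X)/2}\,v'\big)\Big).$$
Let $\alpha_X$ be its mean, and put $\beta_X=\alpha_X+e^{-q}$.

The number $\sigma_{X,Y}(f\circ O)$ is the mean of $f^X(\Delta u',v')$ over uniform pairs with $u'^\top v'=Y/\sqrt{1-X^2}$. By (H1) and (H3) of Appendix B, as a function of $\Delta$ it has the orthogonal expansion
$$\sigma_{X,Y}(f\circ O)=\alpha_X+\sum_{j\ge1}G_j\Big(\frac Y{\sqrt{1-X^2}}\Big)P_{X,j}(\Delta).$$
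Here $P_{X,j}(\Delta)=\mathbb E_{v'}f^X_{jj}(\Delta v',v')$, where $f^X_{jj}$ is the projection of $f^X$ onto $\mathcal H_j\otimes\mathcal H_j$. It is a matrix coefficient of degree $j$, and $\|P_{X,j}\|_2=\|f^X_{jj}\|_2/\sqrt{\dim\mathcal H_j}$.

For $j\le q$, Lemma 4 and the bound $\dim\mathcal H_j\ge(d/j)^j$ give
$$\|P_{X,j}\|_q\le(6q)^{j/2}(j/d)^{j/2}(20q/j)^j\beta_X\le(\varepsilon/e)^j\beta_X .$$
The terms with $j>q$ have total $L^2$ norm at most $(q/d)^{q/2}\le e^{-2q}$. Hence, except with probability $6qe^{-q}+29e^{-2q}\le m^3e^{-q}$, the following holds at every point of the support of $\theta$. The number $\sigma_{X,Y}(f\circ O)$ is within $2e^{-q}$ of
$$\Psi(X,Y)=\beta_X+\sum_{j=1}^qG_j\Big(\frac Y{\sqrt{1-X^2}}\Big)P_{X,j},\qquad\text{where }|P_{X,j}|\le\varepsilon^j\beta_X .$$

*IV. Positivity.* We show that each value of $X$ contributes a nonnegative amount to $\theta(\Psi)$. We use $|G_j|\le1$ throughout.

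At $X=z$, only the first term of (5) is present. It contributes at least $\beta_X\big(1-\tau^{-1}\sum_{j\ge1}\varepsilon^j\big)\ge0$.

At each of the other five values, the last term of (5) contributes at least
$$80\varepsilon^2\beta_X\Big(1-\sum_{j\ge1}\varepsilon^j\Big)\ge70\varepsilon^2\beta_X.$$
This exceeds the one remaining contribution at that value:

- At $X=\pm\tau$, the measure $\delta_z-\zeta$ annihilates polynomials of degree at most $2$. So the second term of (5) contributes at most $8\tau^{-1}\beta_X\sum_{j\ge3}\varepsilon^j\le5\varepsilon^2\beta_X$ in absolute value.
- At $X\in\{0,\pm\frac12\}$, the measure $\zeta-\eta$ annihilates polynomials of degree at most $1$. Let $g(Y)=G_j(Y/\sqrt{1-X^2})$. Markov's polynomial inequality gives $|G_j'|\le j^2$ on $[-1,1]$, so
$$|\eta(g)|=\Big|\frac{g(\tau)+g(-\tau)}2+z\,\frac{g(\tau)-g(-\tau)}{2\tau}\Big|\le1+2j^2 .$$
Thus $|(\zeta-\eta)(g)|\le8+2j^2\le4j^2$ for $j\ge2$. The third term of (5) therefore contributes at most $12\beta_X\sum_{j\ge2}j^2\varepsilon^j\le62\varepsilon^2\beta_X$ in absolute value.

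Hence $\theta(\Psi)\ge0$ and $\mu_A(f)\ge-2me^{-q}$, which proves (1). Lemma 1 gives an instance with $\mathrm{LB}\le808\varepsilon^2+1/n\le Cq^3/n$ and $\mathrm{OPT}=2-\sqrt2$. $\square$

### Proof of Proposition 2

Let $\Omega_1,\dots,\Omega_T$ be the intersections of the classes with $\Omega$. Run the proof of Lemma 1 on the indicator functions of the sets $\Omega_t$ and on the slacks of each class, extended by zero outside that class. There are $T(N+1)$ such functions.

By Step III of that proof, $\mu'$ gives strictly positive mass to each nonempty $\Omega_t$. Its normalized restriction to $\Omega_t$ yields a feasible point of the formulation for that class. The normalized cost of $\mu'$ is a convex combination of the objective values of these points, so one of them satisfies the bound of Lemma 1.

The reduction in Lemma 3 applies class by class, and the other proofs are unchanged. $\square$

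## B Proof of the estimates on the sphere

Let $d\ge3$. All $L^p$ norms refer to probability measures. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $S^{d-1}$, and let $G_j$ be the corresponding Gegenbauer polynomial, normalized by $G_j(1)=1$. We use the following standard facts (see Müller, 1966, together with Schur orthogonality).

**(H1)** For $g\in\mathcal H_j$, the mean of $g$ over $\{u\in S^{d-1}:u^\top v=t\}$ is $G_j(t)g(v)$.

**(H2)** $G_j(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,s)^j$, where $s$ is a coordinate of a uniform point of $S^{d-2}$. In particular, $|G_j|\le1$ on $[-1,1]$.

**(H3)** The spaces $\mathcal H_j$ are inequivalent, absolutely irreducible representations of the orthogonal group. Each is isomorphic to the space of symmetric traceless $j$-tensors. For an operator $F$ on that space, call $P(O)=\operatorname{tr}(FO^{\otimes j})$ a *matrix coefficient of degree $j$*. Then $\|P\|_2^2=\|F\|_F^2/\dim\mathcal H_j$, and coefficients of different degrees are orthogonal. The dimension increases with $j$, and $\binom dj\le\dim\mathcal H_j\le\binom{d+j-1}j$.

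The next lemma transfers hypercontractivity from Gaussian matrices to orthogonal ones. This is a known device; see, e.g., Ellis et al. (2024).

**Lemma 4.** *(a) A matrix coefficient $P$ of degree $j\le d$ satisfies $\|P\|_p\le(6p)^{j/2}\|P\|_2$ for all $p\ge2$.*

*(b) Let $1\le l\le q\le d/2$. Let $f$ be a function on $S^{d-1}$, or on $S^{d-1}\times S^{d-1}$, with values in $[0,1]$ and mean $\alpha$. Its projection onto $\mathcal H_{2l}$, respectively onto $\mathcal H_l\otimes\mathcal H_l$, has $L^2$ norm at most $(20q/l)^l(\alpha+e^{-q})$.*

*Proof.* (a) Extend $F$ by zero to all $j$-tensors, and put $P(M)=\operatorname{tr}(FM^{\otimes j})$ for every matrix $M$. Since $F$ is supported on traceless tensors, this homogeneous polynomial is harmonic. For a standard Gaussian $d\times d$ matrix $\Gamma$, it follows that $\|P(\Gamma)\|_2^2=j!\,\|F\|_F^2$. Gaussian hypercontractivity (Nelson, 1973) gives $\|P(\Gamma)\|_p\le p^{j/2}\|P(\Gamma)\|_2$.

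Write $\Gamma=OS$ in polar form. Then $O$ is uniform and independent of $S\succeq0$, and the law of $S$ is invariant under conjugation. By Schur's lemma, $\mathbb E[P(\Gamma)\mid O]=\kappa P(O)$ for a scalar $\kappa$.

Let $\xi=(e_1+\mathrm ie_2)/\sqrt2$, so that $\xi^{\otimes j}$ is traceless. Evaluating on this tensor gives
$$\kappa=\mathbb E(\xi^*S\xi)^j\ge(\mathbb E\lambda)^j,$$
where $\lambda$ is a uniformly chosen eigenvalue of $S$. Since $\mathbb E\lambda^2=d$ and $\mathbb E\lambda^4=d(2d+1)$, Hölder's inequality gives $\mathbb E\lambda\ge\sqrt{d/3}$. By Jensen's inequality,
$$\|P\|_p\le\kappa^{-1}\|P(\Gamma)\|_p\le(3p/d)^{j/2}\sqrt{j!\dim\mathcal H_j}\,\|P\|_2 .$$
Finally, $j!\dim\mathcal H_j\le(2d)^j$.

(b) For a spherical harmonic $g$, the function $O\mapsto g(Oe_1)$ is a matrix coefficient. So the projection $g$ in question satisfies $\|g\|_p\le(6p)^l\|g\|_2$. On the product of two spheres, this follows by applying (a) in each variable and using Minkowski's inequality.

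Hölder's inequality gives $\|g\|_2^2=\langle f,g\rangle\le\alpha^{1-1/p}\|g\|_p$. Take $p=2q/l$, and use
$$\alpha^{1-1/p}\le(\alpha+e^{-q})^{1-1/p}\le e^{l/2}(\alpha+e^{-q}).$$
The claim follows because $12\sqrt e<20$. $\square$

The last lemma is a variant of the theorem of Klartag & Regev (2011) on sampling a subset of the sphere by a random subspace. The proof follows their use of hypercontractivity. We need a small relative error, in a moment form that can be averaged.

**Lemma 5.** *Let $q\ge2$ be an integer, and let $1000q^2\le\sqrt h$. Let $f:S^{d-1}\to[0,1]$ have mean $\alpha$. Let $E$ be a uniformly random subspace of a fixed dimension $h'$, with $h\le h'\le d$. The mean of $f$ on the unit sphere of $E$ equals $\alpha+R+R'$, where*
$$\|R\|_q\le340q^2h^{-1/2}(\alpha+e^{-q}),\qquad\|R'\|_2\le q^2h^{-1/2}e^{-2q}.$$

*Proof.* We may assume $h'<d$. Write $E=OE_0$, with $E_0$ fixed, and write $f=\sum_jf_j$ with $f_j\in\mathcal H_j$. The mean $P_j(O)$ of $f_j$ on the unit sphere of $E$ is a matrix coefficient of degree $j$. It vanishes for odd $j$.

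By (H1), $\|P_j\|_2^2=\|f_j\|_2^2\,\mathbb EG_j(t)$, where $t$ is the inner product of two independent uniform unit vectors of $E_0$. With $s$ as in (H2), both $\mathbb Et^{2l}$ and $\mathbb Es^{2l}$ are at most $(2l-1)!!/h^l\le(l/h)^l$. So, for every $j\ge2l$,
$$\mathbb E|G_j(t)|\le\mathbb E\big(t^2+(1-t^2)s^2\big)^{j/2}\le\mathbb E(t^2+s^2)^l\le(2l/h)^l .$$

Put $R=\sum_{l=1}^qP_{2l}$ and $R'=\sum_{j>2q}P_j$. By Lemma 4,
$$\|P_{2l}\|_q\le(6q)^l(2l/h)^{l/2}(20q/l)^l(\alpha+e^{-q})\le\big(170q^2/\sqrt h\big)^l(\alpha+e^{-q}).$$
Summing the geometric series gives the bound on $R$. By orthogonality, $\|R'\|_2\le(2q/h)^{q/2}$. Since $2q/h\le e^{-8}$, this is at most $\sqrt{2q/h}\,e^{-4(q-1)}\le q^2h^{-1/2}e^{-2q}$. $\square$
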